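\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\Pmax}{P_{\max}}
\newcommand{\done}{\hfill$\square$}

\title{The Regret of AuctionUCB-PBM:\\ A Short Proof by Rearrangement and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertising platform has to rank new ads before it knows their click-through rates. Soboleva et al.\ proposed the algorithm AuctionUCB-PBM for this task and stated a logarithmic bound on its regret. As printed, that bound is false on some instances.

We give a short proof of a corrected bound for the same algorithm, with no added assumption. The proof uses only the rearrangement inequality and Ville's inequality. When the largest price and the largest slot visibility equal one, it yields the original bound with its original constants, unless some click-through rate exceeds $3/4$ and the last slot is also almost invisible. Counterexamples show that neither the dependence on scale nor this exception can be removed.
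\end{abstract}

\section{Introduction}

In a pay-per-click (PPC) auction, an ad is worth its price times its click-through rate (CTR). The CTR of a new ad must be learned by showing it, and the slots that teach the most are also the ones where a mistake costs the most. Soboleva et al.\ \cite{sob} treat this cold start problem as a multi-armed bandit (MAB) under the position-based model (PBM). Their algorithm, AuctionUCB-PBM, sorts the ads by price times an upper confidence bound (UCB) on the CTR.

Suppose there are $K$ ads, the slots have visibilities $\gamma_1>\dots>\gamma_K$, and the largest price is $\Pmax$. Let $\Dmin$ and $\Dmax$ be the smallest and largest losses of a suboptimal ranking. The main theorem of \cite{sob} asserts that the regret satisfies
\begin{equation}\label{orig}
\E[R(T)]\le \frac{\pi^2}{3}K\Dmax+\frac{64\,K\,C(\gamma)\,\Pmax}{\Dmin}\ln T,
\qquad
C(\gamma)=\min_{1\le l\le K}\Big\{\frac1l\Big(\sum_{k=1}^K\gamma_k\Big)^2+\Big(\sum_{k=1}^l\gamma_k\Big)^2\Big\}.
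\end{equation}
Inequality \eqref{orig} does not hold on every instance, so it has to be corrected before it can be proved. Our results are the following.
\begin{itemize}
\item Theorem 1 is a corrected bound that covers every instance of the model. Its proof consists of one deterministic inequality and two estimates for a single ad.
\item Corollary 1 recovers \eqref{orig} exactly when $\Pmax\le\gamma_1$ and either all CTRs are at most $3/4$ or $\gamma_K\ge\gamma_1/(6K)^4$. On all other instances it gives \eqref{orig} with an explicit correction factor.
\item Propositions 2 and 3 show that \eqref{orig} fails if either of these two requirements is dropped. They are not used in the proof of Theorem 1.
\end{itemize}

The argument in \cite{sob} sorts the rounds by four families of events, sums over all $K!$ rankings, and calls on an external counting lemma. Ours does none of this, and it needs no union bound or peeling over sample sizes. It rests on one observation: an ad placed too high is charged at a rate no greater than the rate at which it collects data.

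\section{Related Work}

Three lines of work bear on this paper.

\textit{PBM.} The analysis in \cite{sob} follows that of Lagr\'ee, Vernade and Capp\'e \cite{lag}, which uses the counting method of \cite{kve15,com}. The algorithm of \cite{lag} has a wider confidence bonus, and its bound carries a factor $\gamma_K^{-2}$ that is absent from \eqref{orig}. The constant $C(\gamma)$ also appears in a recent bound of Yasuda, Nakamura and Nguyen \cite{yas}, for a model in which the learner sees which slots were examined.

\textit{Combinatorial MAB.} The closest precedent for our bound is due to Kveton, Wen, Ashkan and Valko \cite{kve14}. For polymatroids, which include rankings, they use an exchange argument to obtain regret of order $\sum_k \ln T/g_k$, where the $g_k$ are gaps between items. Their feedback is not thinned by visibility. Doubling an upper bound on the loss and subtracting a lower bound, as we do in Fact 1, is the idea behind the reverse amortization of Wang and Chen \cite{wan}. Chen, Zhao and Li \cite{che} use such a step for another algorithm in the PBM, with a lower bound proved by induction and case analysis. We get the lower bound we need by applying the rearrangement inequality to perturbed means.

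\textit{UCB and concentration.} Treating overestimates and underestimates separately, each with some slack, is standard \cite[Chapter 8]{lat}. So is the supermartingale bound in Proposition 1; see \cite{vil,how}. The integration in Fact 3 is a form of the method of mixtures \cite{rob}. Salomon, Audibert and El Alaoui \cite{sal} showed that UCB with too small a bonus has polynomial regret. Proposition 3 finds the same effect here, by the change of measure of Lai and Robbins \cite{lai}.

\section{Problem Formulation}

\subsection{Preliminaries}

Write $x^+=\max\{x,0\}$. We use two classical results.
\begin{itemize}
\item \textit{Rearrangement inequality.} If $\gamma_1\ge\dots\ge\gamma_K$, then $\sum_l\gamma_lx_{a_l}$ is maximized over permutations $a$ by any $a$ with $x_{a_1}\ge\dots\ge x_{a_K}$.
\item \textit{Ville's inequality} \cite{vil}. A nonnegative supermartingale with $Z_0=1$ satisfies $\PP(\sup_tZ_t\ge y)\le1/y$ for all $y>0$.
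\end{itemize}

\subsection{MAB Setting}

\subsubsection{Setting}

The model is that of \cite{sob}. There are $K\ge2$ ads and $K$ slots, with known visibilities $1\ge\gamma_1>\dots>\gamma_K>0$. Ad $k$ has a known price $P_k\ge0$ and an unknown CTR $\theta_k\in[0,1]$. As in \cite{sob}, the values $\mu_k=P_k\theta_k$ satisfy $\mu_1>\dots>\mu_K$. We put $g_k=\mu_k-\mu_{k+1}$.

In round $t$ the learner shows a ranking $a(t)$ of all the ads. Let $w_k(t)$ be the visibility of the slot given to ad $k$. Given the past and $a(t)$, the ads are clicked independently, ad $k$ with probability $w_k(t)\theta_k$. Let $X_k(t)$ be the indicator of this click. Round $0$ is a warm-up round with a random ranking.

\subsubsection{Regret}

The best ranking is $a^*=(1,\dots,K)$, and a ranking $a$ loses $\Delta_a=\sum_l\gamma_l(\mu_l-\mu_{a_l})$ in expected revenue. Thus $\Dmin=\min_{a\ne a^*}\Delta_a$ and $\Dmax=\max_a\Delta_a$. The expected revenue lost after the warm-up is $\E[R(T)]$, where
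\[
R(T)=\sum_{t=1}^T\Delta_{a(t)},\qquad \Delta_{a(t)}=\sum_{k=1}^K\big(\gamma_k-w_k(t)\big)\mu_k .
\]

\subsubsection{Arm Mean Estimator}

The clicks, effective impressions and estimated CTR of ad $k$ before round $t$ are
\[
S_k(t)=\sum_{s=0}^{t-1}X_k(s),\qquad N_k(t)=\sum_{s=0}^{t-1}w_k(s),\qquad \hat\theta_k(t)=\frac{S_k(t)}{N_k(t)} .
\]
Let $M_k(t)=S_k(t)-\theta_kN_k(t)$ and $\psi(\lambda)=e^\lambda-1-\lambda$. Recall that $\psi(\lambda)\le\lambda^2$ for $|\lambda|\le1$, and $\psi(\lambda)\le\lambda^2/2$ for $\lambda\le0$.

\textbf{Proposition 1.} \textit{Fix an ad $k$ and a real $\lambda$, and let}
\[
W_\lambda=\max_{0\le t\le T}\big\{\lambda M_k(t)-\theta_k\psi(\lambda)N_k(t)\big\}\ \ge 0 .
\]
\textit{Then $\PP(W_\lambda\ge x)\le e^{-x}$ for all $x\ge0$. In particular, $\E W_\lambda\le1$.}

\textbf{Proof.} A Bernoulli variable $X$ with mean $p$ has $\E e^{\lambda(X-p)}=e^{-\lambda p}(1+p(e^\lambda-1))\le e^{p\psi(\lambda)}$. Taking $p=w_k(t)\theta_k$ shows that $\exp\{\lambda M_k(t)-\theta_k\psi(\lambda)N_k(t)\}$ is a supermartingale starting at $1$. Apply Ville's inequality.\done

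\section{UCB Strategy under the PPC System}

In round $t\ge1$, AuctionUCB-PBM with $\delta=3/2$ computes
\[
U_k(t)=\hat\theta_k(t)+B_k(t),\qquad B_k(t)=\sqrt{\frac{3\ln t}{2N_k(t)}},
\]
and shows the ads in nonincreasing order of $P_kU_k(t)$. Ties are broken by any fixed rule.

\subsection{Regret Analysis}

\textbf{Theorem 1.} \textit{Let $\kappa=0$ if $\max_k\theta_k\le3/4$, and $\kappa=18(\gamma_1/\gamma_K)^{1/4}$ otherwise. On every instance and for every $T\ge1$, AuctionUCB-PBM with $\delta=3/2$ satisfies}
\begin{equation}\label{main}
\E[R(T)]\le6\Dmax+\frac{\gamma_1\Pmax^2}{\Dmin}\,\big(64\ln T+\kappa\big).
\end{equation}

The complete proof is in Appendix A. It charges the loss of each round to two terms (Fact 1). An ad placed too high pays for its overestimate with weight $w_k(t)$. This weight is the increment of $N_k$, so the charges telescope (Fact 2). An ad placed too low pays for its underestimate, whose expectation decays with $t$ (Fact 3).

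\textbf{Corollary 1.} \textit{On every instance, \eqref{orig} holds with its second term multiplied by}
\[
\rho=\frac{\Pmax}{\gamma_1}\cdot\frac{1+\kappa/108}{K+1}\ \le\ \frac{\Pmax}{\gamma_K}.
\]
\textit{In particular, \eqref{orig} holds as printed if}
\begin{itemize}
\item[(i)] $\Pmax\le\gamma_1$, \textit{and}
\item[(ii)] \textit{either $\max_k\theta_k\le3/4$ or $\gamma_K\ge\gamma_1/(6K)^4$.}
\end{itemize}

\textbf{Proof.} We have $6\le\pi^2K/3$, which handles the first term and also the case $T\le6$. For $T\ge7$, use $64\ln T\ge108$ and $KC(\gamma)\ge(K+1)\gamma_1^2$ in \eqref{main}. Finally, $\kappa/108\le\frac16(\gamma_1/\gamma_K)^{1/4}$. Hence $\kappa/108\le\gamma_1/\gamma_K$ always, and $\kappa/108\le K$ under (ii).\done

For $K=30$, the size used in the experiments of \cite{sob}, condition (ii) holds for arbitrary CTRs once $\gamma_K\ge10^{-9}\gamma_1$.

\section{Counterexamples}

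Three steps in the proof of \eqref{orig} in \cite{sob} do not go through. The thresholds on $N_k$ contain $\Pmax$ where $\Pmax^2$ is needed. The counting lemma requires a counter that grows by $1$, while $N_k$ may grow by only $\gamma_K$. Hoeffding's inequality is applied as if $S_k(t)$ had $N_k(t)$ summands, while it has $t$. The direct repair of the first two steps costs a factor $\Pmax/\gamma_K$, so Corollary 1 contains the bound that this repair would aim at.

The next two results show that the statement itself must change. They are proved in Appendix B.

\textbf{Proposition 2.} \textit{Inequality \eqref{orig} fails on some instances with $K=2$ and all CTRs at most $1/2$. One may also require either $\Pmax=1$ or $\gamma_1=1$.}

\textbf{Proposition 3.} \textit{Let $3/4<\theta<1$ and $0<\alpha<1-\frac3{4\theta}$. Fix a sufficiently small $h>0$, and take}
\[
\gamma=(1,\,h^2,\,1/T),\qquad (P_1,P_2,P_3)=(1,\,h,\,h),\qquad(\theta_1,\theta_2,\theta_3)=(1,\,\theta,\,\theta-h^2).
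\]
\textit{Then $\Dmin\ge h^5/2$ and $\E[R(T)]\ge T^\alpha$ for all large $T$.}

In Proposition 3 the right side of \eqref{orig} is $O(\ln T)$, so \eqref{orig} can fail even when $\gamma_1=\Pmax=1$. Since $T=\gamma_1/\gamma_K$ and $\alpha$ can be arbitrarily close to $1/4$, the exponent $1/4$ in Theorem 1 cannot be lowered.

\section{Conclusion}

The regret of AuctionUCB-PBM can be bounded one ad at a time, once the rearrangement inequality has been applied to the indices and to slightly perturbed means. The resulting bound holds throughout the model, and its coefficient of $\ln T$ involves neither $C(\gamma)$ nor an explicit factor $K$ or $1/\gamma_K$. It implies the bound of \cite{sob} under conditions (i) and (ii), neither of which can be omitted.

\appendix

\section{Proof of Theorem 1}

Since $R(T)\le T\Dmax$, we may assume $T\ge7$. Rescaling the prices leaves the rankings unchanged and scales both sides of \eqref{main} equally, so we may also assume $\Pmax=1$. Then all $\mu_k$ and $g_k$ lie in $[0,1]$.

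\textbf{Fact 1.} \textit{In every round $t\ge1$,}
\[
\Delta_{a(t)}\le2\sum_{k=2}^{K}w_k(t)\Big(\min\{U_k(t)-\theta_k,1\}-\frac{g_{k-1}}4\Big)^+
+2\gamma_1\sum_{k=1}^{K-1}\Big(\theta_k-U_k(t)-\frac{g_k}4\Big)^+ .
\]

\textbf{Proof.} Omit $t$. Put $V_k=\min\{P_kU_k,1\}$ and
\[
\nu_k=\begin{cases}
\mu_k+g_{k-1}/2&\text{if }w_k>\gamma_k\quad(\text{so }k\ge2),\\
\mu_k-g_k/2&\text{if }w_k<\gamma_k\quad(\text{so }k\le K-1),\\
\mu_k&\text{if }w_k=\gamma_k .
\end{cases}
\]
No value moves more than halfway to its neighbor, so $a^*$ sorts $\nu$. Also $a(t)$ sorts $V$. By the rearrangement inequality, $\sum_k(w_k-\gamma_k)\nu_k\le0\le\sum_k(w_k-\gamma_k)V_k$. Therefore
\begin{align*}
\Delta_{a(t)}&\le\sum_k(w_k-\gamma_k)(2V_k-\nu_k-\mu_k)\\
&=2\sum_{k:\,w_k>\gamma_k}(w_k-\gamma_k)\Big(V_k-\mu_k-\frac{g_{k-1}}4\Big)
+2\sum_{k:\,w_k<\gamma_k}(\gamma_k-w_k)\Big(\mu_k-V_k-\frac{g_k}4\Big).
\end{align*}
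Now take positive parts, and use $V_k-\mu_k\le\min\{(U_k-\theta_k)^+,1\}$ and $\mu_k-V_k\le(\theta_k-U_k)^+$.\done

In the next two facts we fix one ad, omit its index, and let $0<\varepsilon\le1$.

\subsection*{First Term}

\textbf{Fact 2.} $\displaystyle\ \E\sum_{t=1}^Tw(t)\big(\min\{U(t)-\theta,1\}-\varepsilon\big)^+\le\frac{3\ln T+9}{\varepsilon}$.

\textbf{Proof.} Fix $u\in(0,1]$, and consider a round $t\le T$ with $U-\theta>u$. The definition of $W_{u/4}$ and the AM--GM inequality give
\[
uN<M+\sqrt{\tfrac32N\ln T}\le\Big(\frac{uN}4+\frac{4W_{u/4}}u\Big)+\Big(\frac{uN}4+\frac{3\ln T}{2u}\Big).
\]
So $N(t)<n$, where $n=(8W_{u/4}+3\ln T)/u^2$. Since $w(t)=N(t+1)-N(t)\le1$, the weights $w(t)$ of all such rounds sum to at most $n+1$. By Proposition 1,
\[
\E\sum_{t=1}^Tw(t)\,\mathbb I\{U(t)-\theta>u\}\le\frac{3\ln T+9}{u^2}.
\]
Integrate over $u\in[\varepsilon,1]$.\done

\subsection*{Second Term}

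\textbf{Fact 3.} \textit{If $\theta>0$ and $1\le t\le T$, then}
$\ \E\big(\theta-U(t)-\varepsilon\big)^+\le\theta\,t^{-3/(4\theta)}e^{-\gamma_K\varepsilon^2t/2}$.

\textbf{Proof.} The quantity $(\theta-U-\varepsilon)^+$ is the length of the possibly empty interval $I=[B+\varepsilon,\ \theta-\hat\theta]\subseteq(0,\theta]$. Fix $u\in(0,\theta]$. If $u\in I$, then $M\le-uN$ and $u^2\ge B^2+\varepsilon^2$. Since $N\ge\gamma_Kt$, this implies
\[
W_{-u/\theta}\ge\frac{u^2N}{\theta}-\frac{u^2N}{2\theta}\ge\frac{(B^2+\varepsilon^2)N}{2\theta}\ge\frac{3\ln t}{4\theta}+\frac{\gamma_K\varepsilon^2t}2 .
\]
By Proposition 1, $\PP(u\in I)\le t^{-3/(4\theta)}e^{-\gamma_K\varepsilon^2t/2}$. Integrate over $u\in(0,\theta]$.\done

\subsection*{Adding the Terms}

Sum Fact 1 over $t$. For each $k<K$, take $\varepsilon=g_k/4$ and apply Fact 2 to ad $k+1$ and Fact 3 to ad $k$, which has $\theta_k>0$. This gives
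\[
\E[R(T)]\le\sum_{k=1}^{K-1}\Big(\frac{24\ln T+72}{g_k}+D_k\Big),
\qquad D_k=2\gamma_1\theta_k\sum_{t=1}^Tt^{-3/(4\theta_k)}e^{-\gamma_Kg_k^2t/32}.
\]
If all CTRs are at most $3/4$, then $D_k\le\frac32\sum_{t\le T}1/t\le\frac32(1+\ln T)$. Otherwise
\[
D_k\le2\gamma_1\int_0^\infty t^{-3/4}e^{-\gamma_Kg_k^2t/32}\,dt
=2\gamma_1\Gamma(\tfrac14)\Big(\frac{32}{\gamma_Kg_k^2}\Big)^{1/4}\le\frac{\kappa}{g_k},
\]
because $2\,\Gamma(\frac14)\,32^{1/4}<18$. Since $25.5\ln T+73.5\le64\ln T$ for $T\ge7$, in both cases
\[
\E[R(T)]\le(64\ln T+\kappa)\sum_{k=1}^{K-1}\frac1{g_k}.
\]
Exchanging ads $k$ and $k+1$ in $a^*$ loses $(\gamma_k-\gamma_{k+1})g_k\ge\Dmin$. Hence $\sum_k1/g_k\le\sum_k(\gamma_k-\gamma_{k+1})/\Dmin\le\gamma_1/\Dmin$, which proves Theorem 1.\done

\section{Proofs for the Counterexamples}

\textbf{Proof of Proposition 2.} Take $\gamma=(2\eta,\eta)$, CTRs $(2\beta,\beta)$ and equal prices $P$, with $\eta\beta=1/(10T)$. The only wrong ranking loses $\Delta=P\eta\beta$. A round yields at most $5\eta\beta$ clicks in expectation, so with probability at least $1/2$ there is no click in rounds $0,\dots,T-1$.

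On that event, from round $2$ on, an ad with strictly fewer effective impressions goes on top. The numbers of top placements of the two ads therefore never differ by more than $2$, and at least $(T-3)/2$ of the rounds $1,\dots,T$ are wrong. So $\E[R(T)]\ge\Delta(T-3)/4$.

Since $C(\gamma)\le13\eta^2$, the right side of \eqref{orig} is at most $\Delta\big(7+1664\ln T/(P\beta^2)\big)$. Choose either $P=1$ and $\beta=1/4$, or $\eta=1/2$ and $P=T^2$. In both cases $P\beta^2$ is constant, and \eqref{orig} fails for large $T$.\done

\textbf{Proof of Proposition 3.} Throughout, $h\le1/10$ is small in terms of $\theta$ and $\alpha$, and $T$ is large in terms of all three. Constants in $O(\cdot)$ depend only on $\theta$. Every wrong ranking has an adjacent inverted pair, and exchanging that pair gains at least $(h^2-1/T)h^3$. So $\Dmin\ge h^5/2$.

Let $\PP$ be the law of rounds $0,\dots,T-1$. Let $\QQ$ be their law under the CTRs $\theta'=(1,x,\theta-h^2)$, where $x=\theta-h$. Put $c=h^{-2}\ln12$ and
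\[
A=\big\{\,|S_k(t)-\theta'_kN_k(t)|\le h^2N_k(t)+c\ \text{ for all }k\le3\text{ and }t\le T\,\big\}.
\]
Proposition 1, applied to each ad with $\lambda=\pm h^2$, gives $\QQ(A)\ge1-6/12=1/2$.

\textit{On $A$, ad 2 is mostly last.} Let $t_0=e^{c/h^2}$, and consider a round $t\le T$ with $N_2(t)\ge t_0$. Then $t\ge t_0$ and $U_2\le x+2h^2+B_2$. For $k\in\{1,3\}$, either $N_k\le\ln t$ and $U_k\ge1$, or $N_k\ge c/h^2$ and $U_k\ge\theta_k-2h^2$. Thus $U_1\ge1/2$ and $U_3\ge\theta-3h^2$. Ad 2 can therefore precede ad 1 only if $B_2\ge1$, and ad 3 only if $B_2\ge h-5h^2$.

For large $T$, it follows that ad 2 takes slot 1 at most $\frac32\ln T+1$ times. It also takes slot 1 or 2 only while
\[
N_2(t)\le n:=\frac{3\ln T}{2(h-5h^2)^2}.
\]
Slot 3 adds at most $1$ to $N_2(T)$, so $N_2(T)\le n+2$. Moreover, ad 2 is last in all but at most $n/h^2+1$ rounds. Measured with the true CTRs, the regret on $A$ is therefore at least $h^5T/4$.

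\textit{The probability of $A$.} A click on ad 2 contributes $-\ln(\theta/x)$ to $\ln(d\QQ/d\PP)$. A round in which ad 2 has visibility $w$ and is not clicked contributes
\[
\ln\frac{1-wx}{1-w\theta}\le\frac{wh}{1-w\theta}.
\]
This is at most $wh/(1-h^2)$ in slots 2 and 3, and at most $h/(1-\theta)$ in slot 1. On $A$ we have $S_2(T)\ge(x-h^2)N_2(T)-c$, so
\[
\ln\frac{d\QQ}{d\PP}\le N_2(T)\Big[\frac h{1-h^2}-(x-h^2)\ln\frac\theta x\Big]+\frac h{1-\theta}\Big(\frac32\ln T+1\Big)+c\ln\frac\theta x .
\]
By Taylor expansion, the square bracket equals $h^2/(2\theta)+O(h^3)$, which is positive. Since $N_2(T)\le n+2$, the right side is at most $\big(\frac3{4\theta}+O(h)\big)\ln T+c'$, with $c'$ independent of $T$. Hence
\[
\E[R(T)]\ge\frac{h^5T}4\,\PP(A)\ge\frac{h^5e^{-c'}}8\,T^{\,1-\frac3{4\theta}-O(h)} .
\]
For small $h$ the exponent exceeds $\alpha$, which proves the claim.\done

\end{document}
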